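\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}

\title{The Smallest Kronecker Lift of a Switching Constraint: A Quadratic Approximation and Its Optimality Unless P${}={}$NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained joint spectral radius of a switched linear system governed by a deterministic finite automaton becomes an ordinary joint spectral radius once each mode is replaced by its Kronecker product with a transition matrix of the automaton. This paper asks how small the Kronecker factors can be, when one real factor is used per mode and the identity must hold for systems of every dimension. Such factors are shown to exist only for constraints that have the same constrained joint spectral radius as some automaton. Given an automaton for which the least possible size is $d$, rational factors of size at most $d(d+1)/2$ are computed in polynomial time. They are never larger than the transition matrices, and they can be exponentially smaller than those of every equivalent deterministic automaton. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm achieves size $O(d^{2-\varepsilon})$ for any $\varepsilon>0$, even for strongly connected automata with two modes.
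\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A=(A_1,\dots,A_m)$ be a family of real $n\times n$ matrices, and let $[m]:=\{1,\dots,m\}$. Along a word $w=\sigma_0\dots\sigma_{k-1}$ over $[m]$, the switched system
\begin{align}
x_{k+1}=A_{\sigma_k}x_k
\end{align}
multiplies its state by $A_w:=A_{\sigma_{k-1}}\cdots A_{\sigma_0}$. By a \emph{constraint} we mean an infinite set $L$ of words that contains all factors (contiguous subwords) of its members. The \emph{constrained joint spectral radius} (CJSR) is
\begin{align}
\rho(\A,L)=\limsup_{k\to\infty}\ \max_{w\in L,\ |w|=k}\|A_w\|^{1/k}.
\end{align}
If all words are allowed, this is the \emph{joint spectral radius} (JSR) $\rho(\A)$ \cite{jungers}.

The usual constraints come from a deterministic finite automaton (DFA) $\M$. It has states $q_1,\dots,q_\ell$ and a partial transition function $f$, and at least one mode is allowed at each state. The set $L(\M)$ consists of the words that can be read from some state, and we write $\rho(\A,\M):=\rho(\A,L(\M))$. The constrained system is stable exactly when $\rho(\A,\M)<1$ \cite{dai,philippe}.

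Most algorithms are written for the JSR, so it is useful to express a CJSR as a JSR. This was done with Kronecker products for Markovian constraints in \cite{kozyakin}, and for automata, with one matrix per transition, in \cite{wang}. Xu and A{\c{c}}{\i}kme{\c{s}}e \cite{xu} needed only one matrix per mode. Let $F_i\in\R^{\ell\times\ell}$ have $(s,t)$ entry $1$ if $f(q_t,i)=q_s$, and $0$ otherwise. Theorem 2 of \cite{xu} gives
\begin{align}\label{eqxu}
\rho(\A,\M)=\rho(F_1\otimes A_1,\dots,F_m\otimes A_m).
\end{align}
In \cite{zhang}, this lift was used to search for switching sequences of fast growth. The price of these constructions is the dimension $n\ell$, which enlarges the computation and weakens the standard accuracy bounds \cite[Sec.~3.5]{philippe}. The factor $n$ can be reduced when the $A_i$ have low rank \cite{legat}, and the factor $\ell$ can be reduced by minimizing the automaton \cite{lind,cai}. It does not appear to have been asked which other matrices can replace the $F_i$ in \eqref{eqxu}.

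\begin{definition}\label{deflift}
A \emph{lift of size $d$} of a constraint $L$ is a family $\G=(G_1,\dots,G_m)$ of real $d\times d$ matrices such that
\begin{align}\label{eqlift}
\rho(\A,L)=\rho(G_1\otimes A_1,\dots,G_m\otimes A_m)
\end{align}
for every $n$ and every family $\A$ of real $n\times n$ matrices. A lift of $\M$ is a lift of $L(\M)$, and its least possible size is denoted by $d(\M)$.
\end{definition}

In this paper we determine which constraints have a lift and how closely $d(\M)$ can be approached in polynomial time. There are three contributions:
i) a constraint has a lift if and only if it has the same CJSR as some DFA for all $\A$, which is a converse of \eqref{eqxu};
ii) a rational lift of size at most $\min\{\ell,\,d(\M)(d(\M)+1)/2\}$ can be computed from $\M$ in polynomial time, and its size is at most $k$ in examples where every equivalent DFA has at least $2^k-1$ states;
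iii) for every $\varepsilon\in(0,1)$, it is NP-hard to distinguish $d(\M)\le D$ from $d(\M)>D^{2-\varepsilon}$, so the exponent in ii) is optimal unless $\mathrm{P}=\mathrm{NP}$.

Section \ref{sec:pre} collects the known facts that we use. Section \ref{sec:structure} proves i) and gives an exact description of $d(\M)$. Section \ref{sec:main} proves ii) and iii) and compares them with related work, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

The empty word corresponds to the identity matrix, and $A_{uv}=A_vA_u$. Standard basis vectors are written $e_i$, and $\|\cdot\|$ is the spectral norm. A family is \emph{bounded} if the set of all its products is bounded, and \emph{irreducible} if its matrices have no common nontrivial invariant subspace.

For a constraint $L$, let $\Per(L)$ be the set of nonempty words all of whose powers lie in $L$, and let $\Per(\M):=\Per(L(\M))$. The matrix $F_w$ has entries in $\{0,1\}$ and is nonzero exactly when $w\in L(\M)$. Hence, for nonempty $w$, the spectral radius $\rho(F_w)$ is $1$ if $w\in\Per(\M)$ and $0$ otherwise.

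We rely on the following facts.
\begin{itemize}
\item[(F1)] $\rho(\A)=\sup_{|w|\ge1}\rho(A_w)^{1/|w|}$ (the Berger--Wang theorem \cite{berger}).

\item[(F2)] In a suitable basis, any family is block triangular with irreducible diagonal blocks. An irreducible family whose products all have spectral radius at most $1$ is bounded \cite[Prop.~2]{protasov}.

\item[(F3)] A nonempty compact semigroup $\mathcal S$ of matrices contains an idempotent. If $E\in\mathcal S$ is an idempotent of least rank, then $E\mathcal SE$ is a compact group with identity $E$. Indeed, $E$ is the only idempotent of $E\mathcal SE$, so it is a limit of positive powers of each element.

\item[(F4)] A \emph{linear representation of size $r$} of a function $\chi$ on words is an expression $\chi(w)=a^\top R_wb$ with $r\times r$ matrices $R_i$. The least size equals the rank of the Hankel matrix $(\chi(uv))_{u,v}$. From any rational representation, a rational one of least size can be computed in polynomial time \cite{berstel,kmoww}.

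\item[(F5)] Call a DFA \emph{synchronized} if it is strongly connected and comes with a nonempty word $\tau\in L(\M)$ such that all paths labeled $\tau$ end at the same state. A strongly connected DFA can be turned in polynomial time, by merging states, into a synchronized DFA with the same language. Inclusion between the languages of two strongly connected DFAs can be decided in polynomial time. See \cite[Sec.~3.3]{lind} and \cite[Secs.~2.2, 3.1, 3.2]{cai}.
\end{itemize}

\section{Existence and Description of Lifts}\label{sec:structure}

\subsection{Constraints That Admit a Lift}

In this subsection we remove $\A$ from Definition \ref{deflift} and deduce the converse of \eqref{eqxu}.

\begin{lemma}\label{lemspec}
If $\G$ is a lift of $L$, then for every nonempty word $w$,
\begin{align}\label{eqspec}
\rho(G_w)=\begin{cases}1,& w\in\Per(L),\\ 0,&\text{otherwise.}\end{cases}
\end{align}
If $L=L(\M)$, then \eqref{eqspec} conversely implies that $\G$ is a lift.
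\end{lemma}
\begin{proof}
Let $w=\sigma_0\dots\sigma_{k-1}$ and put $A_i=\sum_{t:\sigma_t=i}e_{t+1}e_t^\top$, with indices in $\Z_k$. Then $\|A_v\|=1$ if $v$ is a factor of a power of $w$, and $A_v=0$ otherwise. So the left side of \eqref{eqlift} equals the right side of \eqref{eqspec}. A long factor of a power of $w$ is itself a power of $w$ up to fewer than $k$ letters at each end. So the right side of \eqref{eqlift} equals $\rho(G_w)^{1/k}$, and \eqref{eqspec} follows.

If $L=L(\M)$ and \eqref{eqspec} holds, then $\rho(G_w\otimes A_w)=\rho(F_w\otimes A_w)$ for all $w$ and $\A$. Now apply (F1) and \eqref{eqxu}.
\end{proof}

\begin{theorem}\label{thmexist}
A constraint $L$ has a lift if and only if there is a DFA $\M$ with $\rho(\A,L)=\rho(\A,\M)$ for all $\A$. If every word of $L$ is a factor of a word in $\Per(L)$, then $L$ has a lift if and only if $L=L(\M)$ for some DFA $\M$.
\end{theorem}
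\begin{proof}
Sufficiency is \eqref{eqxu}. For necessity we use the compactness argument of Rabin's theorem on isolated cut points \cite{rabin}.

Let $\G$ be a lift. Replacing it by the direct sum of its irreducible diagonal blocks does not change any $\rho(G_w)$. By (F1), (F2) and \eqref{eqspec}, we may therefore assume that $\G$ is bounded. The spectral radius is uniformly continuous on bounded sets, and on products of $\G$ it takes only the values $0$ and $1$. Hence there is $\theta>0$ such that
$$
\|G_u-G_{u'}\|<\theta\ \Longrightarrow\ \rho(G_{uv})=\rho(G_{u'v})\ \text{ for all }v.
$$
Finitely many sets of diameter less than $\theta$ cover all the $G_u$. By the Myhill--Nerode theorem, $\{w:\rho(G_w)=1\}$ is a regular language, and so is $\Per(L)$. It is nonempty, as one sees by taking $A_i=1$ in \eqref{eqlift} and using (F1).

Let $L'\subseteq L$ be the set of factors of words in $\Per(L)$. It is regular and closed under taking factors, and each of its words can be extended to the right. Deleting the rejecting state, if any, from its minimal automaton thus gives a DFA $\M$ with $L(\M)=L'$. We have $\Per(L')=\Per(L)$, so $\G$ is a lift of $\M$ by Lemma \ref{lemspec}. Therefore $\rho(\A,L)=\rho(\A,\M)$ for all $\A$. Under the additional hypothesis, $L'=L$.
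\end{proof}

\begin{example}
Let $m=2$, and require the number of $1$'s between two successive $2$'s to be a perfect square. Appending a suitable number of $1$'s to an allowed word puts it in $\Per(L)$. Since $L$ is not regular, it has no lift of any size.
\end{example}

\subsection{Lifts as Orthogonal Realizations}

In this subsection we describe $d(\M)$ exactly. For a synchronized DFA, write $F_\tau=\delta\eta^\top$. Here $\delta$ is the basis vector of the state where $\tau$ ends, and $\eta$ is the indicator vector of the states from which $\tau$ can be read. Define the \emph{return function}
\begin{align}\label{eqchi}
\chi(w)=\eta^\top F_w\delta\in\{0,1\}.
\end{align}
Direct multiplication gives
\begin{align}\label{eqreturn}
\chi(u\tau v)=\chi(u)\chi(v),\qquad F_{\tau w\tau}=\chi(w)F_\tau .
\end{align}
In particular, $\chi(w)=1$ implies $w\tau\in\Per(\M)$. Strong connectivity gives
\begin{align}\label{eqcontext}
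w\in L(\M)\iff \chi(uwv)=1\ \text{ for some }u,v.
\end{align}

\begin{definition}
An \emph{orthogonal realization of size $d$} of $\chi$ consists of a family $\G$ of real $d\times d$ matrices and of matrices $U\in\R^{s\times d}$, $V\in\R^{d\times s}$, for some $s\ge1$, such that $UG_wV$ is orthogonal when $\chi(w)=1$ and zero when $\chi(w)=0$. It is \emph{reduced} if the ranges of the $G_uV$ span $\R^d$ and the $UG_v$ have no common nonzero null vector.
\end{definition}

Since $\chi$ is not identically zero, $s\le d$. The span and the common kernel in this definition are invariant subspaces. One can restrict to the first and factor out the second without changing any $UG_wV$. So a realization of least size is reduced.

\begin{lemma}\label{lemreal}
The family $\G$ of a reduced orthogonal realization of $\chi$ is a bounded lift of the synchronized DFA $\M$.
\end{lemma}
\begin{proof}
We have $\|UG_vG_uV\|\le1$ for all $u,v$. Finitely many of the $UG_v$ already have trivial common kernel, so the $G_uV$ form a bounded set. By symmetry, so do the $UG_v$. Hence
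$$
\|X\|_*:=\sup_{u,v}\|UG_vXG_uV\|
$$
is finite, and it is a norm because the realization is reduced. By \eqref{eqcontext}, $\|G_w\|_*$ is $1$ for $w\in L(\M)$ and $0$ otherwise. Thus $\G$ is bounded, and applying this to the powers of $w$ gives \eqref{eqspec}.
\end{proof}

A \emph{decomposition} of an arbitrary DFA $\M$ is a list of synchronized DFAs $\M_1,\dots,\M_t$ such that $\Per(\M)=\bigcup_j\Per(\M_j)$ and $L(\M_j)\not\subseteq L(\M_k)$ for $j\ne k$. A decomposition with at most $\ell$ states in total can be found in polynomial time. Indeed, each word in $\Per(\M)$ has a power that labels a closed path. So it suffices to take the strongly connected components that contain a cycle, apply (F5), and discard redundant components one at a time.

\begin{lemma}\label{lemblock}
Let $\G$ be a lift of $\M$, written in the form (F2), and let $\M_1,\dots,\M_t$ be a decomposition. For each $j$, some diagonal block $\B$ of $\G$ satisfies $\rho(B_w)=1$ for all $w\in\Per(\M_j)$, and $\{w:B_w\ne0\}=L(\M_j)$.
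\end{lemma}
\begin{proof}
i) All blocks are bounded, by \eqref{eqspec} and (F2). We first argue as in \cite[Thm.~1]{protasov}. Suppose that every block $\B$ has a word $w_\B\in\Per(\M_j)$ with $\rho(B_{w_\B})<1$. For each $k$, some closed path of $\M_j$ has a label $w$ containing all the words $w_\B^k$ as factors. For large $k$, every diagonal block of $G_w$ then has norm less than $1$, contrary to \eqref{eqspec}. So some block $\B$ has the first property. Put $L'=\{w:B_w\ne0\}$. Every word of $L(\M_j)$ is a factor of a word in $\Per(\M_j)$, so $L(\M_j)\subseteq L'$.

ii) By irreducibility, the vectors $B_x\xi$, with $x$ ranging over all words, span the space whenever $\xi\ne0$. This has two consequences.

First, for $u,v\in L'$ there is a word $x$ with $uxv\in L'$.

Second, each nonempty $w\in L'$ lies in some $L(\M_k)$. To see this, choose $\xi$ with $B_w\xi\ne0$ and a linear combination $X$ of products with $XB_w\xi=\xi$. As $XB_w$ is not nilpotent, some positive power of it has nonzero trace. Expanding this power gives a word $y$ with $\tr B_{wy}\ne0$. Then $\rho(G_{wy})\neq0$, so $wy\in\Per(\M_k)$ for some $k$.

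iii) Suppose that $L'$ is contained in no $L(\M_k)$. Choose a word of $L'\setminus L(\M_k)$ for each $k$ and join these words using the first consequence. The result contradicts the second. Hence $L(\M_j)\subseteq L'\subseteq L(\M_k)$ for some $k$, which forces $k=j$.
\end{proof}

\begin{proposition}\label{propformula}
Let $\M_1,\dots,\M_t$ be a decomposition of $\M$, with return functions $\chi_1,\dots,\chi_t$. Let $d_j$ be the least size of an orthogonal realization of $\chi_j$. Then $d(\M)=d_1+\dots+d_t$.
\end{proposition}
\begin{proof}
By Lemma \ref{lemreal}, $\M_j$ has a lift of size $d_j$. By Lemma \ref{lemspec}, the direct sum of these lifts is a lift of $\M$. So $d(\M)\le\sum_jd_j$.

For the reverse inequality, take any lift of $\M$. The blocks given by Lemma \ref{lemblock} for different $j$ are different, because their sets of nonzero products are indexed by different languages. It remains to complete the block $\B$ belonging to $\M_j$ to an orthogonal realization of $\chi_j$.

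Let $\tau$ be the distinguished word of $\M_j$, and let $\mathcal S$ be the closure of $\{B_{w\tau}:\chi_j(w)=1\}$. It is a compact semigroup by \eqref{eqreturn}, and all its elements have spectral radius $1$. Take $E\ne0$ as in (F3). The compact group $E\mathcal SE$ preserves an inner product on the range of $E$. Let the columns of $V$ be an orthonormal basis for this inner product, and write $E=VU_0$, so that $U_0V=I$. For $X\in\mathcal S$, the matrix $U_0XV$ represents $EXE$ in this basis and is therefore orthogonal.

Put $U=U_0B_\tau$. If $\chi_j(w)=1$, then $UB_wV=U_0B_{w\tau}V$ is orthogonal. If $\chi_j(w)=0$, then $\tau w\tau\notin L(\M_j)$ by \eqref{eqreturn}, so $B_\tau B_wB_\tau=0$. Since $E$ is a limit of matrices $B_\tau B_x$ and $V=EV$, we get $UB_wV=0$.
\end{proof}

\section{Approximation of the Smallest Lift}\label{sec:main}

\subsection{A Lift of at Most Quadratic Size}

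\begin{theorem}\label{thmalg}
Given a DFA $\M$ with $\ell$ states, one can compute in polynomial time a lift of $\M$ with rational entries whose size $r$ satisfies
\begin{align}\label{eqquad}
r\le\min\left\{\ell,\ \frac{d(\M)(d(\M)+1)}{2}\right\}.
\end{align}
\end{theorem}
\begin{proof}
i) Compute a decomposition with at most $\ell$ states in total. By (F4), turn each representation \eqref{eqchi} of $\chi_j$ into one of least size $r_j$. This is an orthogonal realization with $s=1$, and minimality makes it reduced. By Lemmas \ref{lemreal} and \ref{lemspec}, the direct sum of the resulting families is a lift of $\M$. Its size is $r=\sum_jr_j\le\ell$.

ii) Let $(U,\G,V)$ be an orthogonal realization of $\chi_j$ of size $d_j$. Then
$$
\chi_j(w)=\frac1s\tr\left(UG_wVV^\top G_w^\top U^\top\right).
$$
This is a linear representation of $\chi_j$ on the space of symmetric $d_j\times d_j$ matrices, where mode $i$ acts by $X\mapsto G_iXG_i^\top$. Hence $r_j\le d_j(d_j+1)/2$. Summing over $j$ and using Proposition \ref{propformula} gives \eqref{eqquad}.
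\end{proof}

The numbers $r_j$ do not depend on the choice of $\tau$, because the return function of any other choice has the form $w\mapsto\chi_j(uwv)$. The next two examples show that $r$ can be exponentially smaller than $\ell$, and that the quadratic bound can be attained.

\begin{example}\label{exexp}
Let the states of $\M$ be the nonempty subsets $Z$ of $\Z_k$. Mode $1$ sends $Z$ to $Z+1$. Mode $2$ sends $Z$ to $Z\setminus\{0\}$ if this set is nonempty. Mode $3$ is allowed if $0\in Z$, and it sends $Z$ to $\Z_k$. This DFA is synchronized by $\tau=3$. Let $\mathbf 1$ be the all-ones vector, and put
$$
G_1=\sum_{t\in\Z_k}e_{t+1}e_t^\top,\quad G_2=I-e_0e_0^\top,\quad G_3=\mathbf 1e_0^\top.
$$
Then $G_w\mathbf 1$ is the indicator vector of the state reached from $\Z_k$, or zero if there is none. So $\chi(w)=e_0^\top G_w\mathbf 1$, and $r\le k$.

No DFA comes close to this size. The words $1^t3$ distinguish the states of $\M$, so $\M$ is a smallest DFA for its language \cite[Sec.~3.3]{lind}. By Lemma \ref{lemspec}, a DFA with the same CJSR for all $\A$ has the same set $\Per$. The languages of its components then have union $L(\M)$, and by the joining argument of Lemma \ref{lemblock} one of them equals $L(\M)$. Thus \eqref{eqxu} has dimension at least $n(2^k-1)$ for every such DFA, whereas Theorem \ref{thmalg} gives dimension at most $nk$.
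\end{example}

\begin{example}\label{exquad}
Let the states be the two-element subsets of $\{0,\dots,k\}$. Take one mode for each transposition, acting in the natural way. Take also one mode for each set $Z$ of one or two elements. It is allowed at the states with exactly one element in $Z$, and it leads to $\{0,1\}$. Let $\tau$ be the mode $Z=\{0\}$.

On the hyperplane of $\R^{k+1}$ where the coordinates sum to zero, let the transpositions permute coordinates, and let mode $Z$ act by $(e_0-e_1)\sum_{x\in Z}e_x^\top$. The state $\{x,y\}$ is then tracked by $\pm(e_x-e_y)$. With $V=e_0-e_1$ and $U=e_0^\top$ this is an orthogonal realization, so $d(\M)\le k$.

The Hankel column of mode $Z$ is the indicator $c_Z$ of the states where $Z$ is allowed. Since $c_{\{x\}}+c_{\{y\}}-c_{\{x,y\}}$ is twice the indicator of the state $\{x,y\}$, we have $r=k(k+1)/2$. By \eqref{eqquad}, $d(\M)=k$ and equality holds there.
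\end{example}

\subsection{Optimality of the Exponent}

In this subsection we show that the saving in Example \ref{exquad} is NP-hard to detect. The proof uses a coloring problem that remains hard when the colors are large matrices, and a linear relation that holds in all small representations of certain groups.

An \emph{orthogonal coloring of order $s$} of a graph assigns an orthogonal $s\times s$ matrix $O_a$ to each vertex $a$, so that $O_a+O_b$ is orthogonal for every edge $\{a,b\}$. Equivalently, $O_a^\top O_b+O_b^\top O_a=-I$ on edges. For a triangle $\{a,b,c\}$, the matrix $X=O_a+O_b+O_c$ then has $X^\top X=0$, so
\begin{align}\label{eqtriangle}
O_a+O_b+O_c=0.
\end{align}

\begin{lemma}\label{lemcolor}
For every fixed $\kappa$, it is NP-hard to distinguish $3$-colorable graphs from graphs that have no orthogonal coloring of order at most $h^\kappa$, where $h$ is the total number of vertices and edges.
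\end{lemma}
\begin{proof}
A label cover instance consists of a bipartite graph, a set of labels, and, for each edge $(u,v)$, a partial map $\phi_{uv}$ from labels to labels. A labeling satisfies this edge if $\phi_{uv}$ sends the label of $v$ to that of $u$. The value of the instance is the largest weighted fraction of edges that a labeling satisfies. For instances of size $\nu$ with at most $\nu$ labels, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-2}$ \cite[Cor.~1.4]{dinur}.

i) \emph{Construction.} We first write a system of equations of the form $a+b=c$ in $0/1$ variables. It involves two constants $\mathsf f=0$ and $\mathsf t=1$, a \emph{label variable} $b_{u\alpha}$ for each vertex $u$ and label $\alpha$, and auxiliary variables. Each symbol $*$ below is a new auxiliary variable.
\begin{itemize}
\item[(a)] For each $u$, impose $\sum_\alpha b_{u\alpha}=\mathsf t$ by means of partial sums, and impose $b_{u\alpha}+b_{u\alpha'}=*$ for $\alpha\ne\alpha'$.
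\item[(b)] For each edge $(u,v)$ and label $\beta$, impose $b_{v\beta}+*=b_{u\phi_{uv}(\beta)}$. The right side is $\mathsf f$ if $\phi_{uv}(\beta)$ is undefined.
\item[(c)] For each pair $b,b'$ of label variables, take new variables $a_1,\dots,a_4$ and impose $a_1+a_2=b$, $a_1+a_3=b'$ and $a_2+a_3=a_4$.
\end{itemize}
The graph has a vertex for each variable and each constant, and an edge $\{\mathsf f,\mathsf t\}$. For each equation $a+b=c$ it has four new vertices $z_{11},z_{12},z_{21},z_{22}$ and the four triangles
\begin{align*}
&\{a,z_{11},z_{12}\},\quad\{b,z_{21},z_{22}\},\\
&\{c,z_{11},z_{21}\},\quad\{\mathsf f,z_{12},z_{22}\}.
\end{align*}
Its size $h$ is polynomial in $\nu$.

ii) \emph{Value $1$ gives a $3$-coloring.} A labeling that satisfies all edges gives a $0/1$ solution of the system, with $a_1=bb'$ in (c). Color each variable and constant by its value. In each equation, either $b=0$ and $a=c$, or $a=0$ and $b=c$. Give $(z_{11},z_{12},z_{21},z_{22})$ the colors $(1-a,2,2,1)$ in the first case and $(2,1,1-b,2)$ otherwise. Every triangle then carries the three colors $0,1,2$.

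iii) \emph{Relations in an orthogonal coloring.} Take an orthogonal coloring of order $s$. After multiplying it on the left by $O_{\mathsf f}^\top$, we have $O_{\mathsf f}=I$. Put $C_a=O_a-I$ and
$$
Y_a:=C_a^\top C_a=C_aC_a^\top=-(C_a+C_a^\top).
$$
Then $Y_a$ is positive semidefinite and commutes with $C_a$. Also $Y_{\mathsf f}=0$ and $Y_{\mathsf t}=3I$. For an equation $a+b=c$, applying \eqref{eqtriangle} to its four triangles gives $O_a+O_b=O_c+I$. Hence $C_a+C_b=C_c$ and $Y_a+Y_b=Y_c$. Expanding $Y_c=C_c^\top C_c=C_cC_c^\top$ now yields
\begin{align}\label{eqanti}
C_a^\top C_b+C_b^\top C_a=0=C_aC_b^\top+C_bC_a^\top.
\end{align}
It follows that
$$
C_aY_b=C_aC_b^\top C_b=-C_bC_a^\top C_b=C_bC_b^\top C_a=Y_bC_a,
$$
and likewise with $a$ and $b$ exchanged. So in (c), each of $Y_{a_1},Y_{a_2},Y_{a_3}$ commutes with each of $C_{a_1},C_{a_2},C_{a_3}$. For all label variables $b,b'$, the symmetric matrix $Y_b$ therefore commutes with $C_{b'}$, and hence also with $C_{b'}^\top$ and $Y_{b'}$.

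iv) \emph{Decoding.} Let $W\ne0$ be a joint eigenspace of the $Y_{b_{u\alpha}}$, with eigenvalues $\lambda_{u\alpha}\ge0$. It is invariant under each $C_{b_{u\alpha}}$ and its transpose. Put $\Lambda_u=\{\alpha:\lambda_{u\alpha}>0\}$. This set is nonempty, because $\sum_\alpha\lambda_{u\alpha}=3$ by (a).

For $\alpha\in\Lambda_u$, the operators $\lambda_{u\alpha}^{-1/2}C_{b_{u\alpha}}$ are orthogonal on $W$, and by (a) any two of them satisfy \eqref{eqanti}. By the Radon--Hurwitz theorem \cite{radon}, such a family has at most $2\log_2\dim W+2$ members. So $|\Lambda_u|\le2\log_2s+2$.

By (b), for each edge $(u,v)$ and each $\beta\in\Lambda_v$, the label $\phi_{uv}(\beta)$ is defined and belongs to $\Lambda_u$. Choose the label of every vertex $u$ uniformly from $\Lambda_u$, independently. Each edge is then satisfied with probability at least $1/(2\log_2s+2)$. If the value is at most $(\log\nu)^{-2}$, we conclude that $s\ge2^{(\log\nu)^2/2-1}$. This exceeds $h^\kappa$ for all large $\nu$.
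\end{proof}

Let $p<p'<2p$ be odd primes, and let $\Gamma$ be the group of all maps
$$
(x,y)\mapsto(\mu x+x_0,\ \mu'y+y_0),\qquad \mu\ne0,\ \mu'\ne0,
$$
of $\Z_p\times\Z_{p'}$. When some modes of a DFA generate $\Gamma$, the matrices of a lift need not satisfy the relations of $\Gamma$. The next lemma therefore deals with arbitrary compact extensions of $\Gamma$. As in the work of Feit and Tits \cite{feit}, the proof passes to a minimal subgroup that still maps onto the quotient.

\begin{lemma}\label{lemgroup}
Let $K$ be a compact matrix group, $\pi:K\to\Gamma$ a continuous surjective homomorphism, and $\psi$ a real or complex representation of $K$ of dimension less than $(p-1)(p'-1)$. Then there are $T,T'\in K$ such that $\pi(T)$ and $\pi(T')$ are the translations by $(1,0)$ and $(0,1)$, and
$$
(\psi(T)-I)(\psi(T')-I)=0.
$$
\end{lemma}
\begin{proof}
i) A compact Lie group has a finite subgroup that meets every connected component (Lee's supplement theorem \cite[Ch.~6]{hofmann}). Such a subgroup maps onto $\Gamma$. We may thus assume that $K$ is finite and that no proper subgroup of $K$ maps onto $\Gamma$.

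ii) We show that a Sylow $p$-subgroup $P$ of $K$ is normal and cyclic. Since $p$ does not divide $(p-1)p'(p'-1)$, the group $\Theta$ of translations of $x$ is the only Sylow $p$-subgroup of $\Gamma$. So $\pi(P)=\Theta$, and $P\ker\pi$ is normal in $K$. The Frattini argument gives $K=N_K(P)\ker\pi$. By minimality, $N_K(P)=K$, so $P$ is normal.

By the Schur--Zassenhaus theorem, $K=PK_1$ for a subgroup $K_1$ of order prime to $p$. Let $\Phi$ be the Frattini subgroup of $P$. Then $\pi$ induces a surjection of $\mathbb F_pK_1$-modules $P/\Phi\to\Theta$. By Maschke's theorem, a one-dimensional submodule $P_1/\Phi$ maps onto $\Theta$. The subgroup $P_1K_1$ maps onto $\Gamma$, so $P_1=P$. Thus $P/\Phi$ is cyclic, and so is $P$.

In the same way, the Sylow $p'$-subgroup $P'$ is normal and cyclic. Being normal with trivial intersection, $P$ and $P'$ commute.

iii) Choose generators $T$ of $P$ and $T'$ of $P'$ with the required images. The matrices $\psi(T)$ and $\psi(T')$ are simultaneously diagonalizable over $\mathbb C$. Suppose that they have a joint eigenvalue $(\zeta,\zeta')$ with $\zeta\ne1$ and $\zeta'\ne1$.

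Conjugation by an element of $K$ with multipliers $(\mu,\mu')$ sends $(T,T')$ to $(T^a,T'^{\,a'})$, where $a\equiv\mu\pmod p$ and $a'\equiv\mu'\pmod{p'}$. So $(\zeta^a,\zeta'^{\,a'})$ is also a joint eigenvalue. The orders of $\zeta$ and $\zeta'$ are divisible by $p$ and $p'$, respectively, so this pair determines $(\mu,\mu')$. We obtain $(p-1)(p'-1)$ distinct joint eigenvalues, which is more than the dimension. Hence every joint eigenvalue has $\zeta=1$ or $\zeta'=1$, as required.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thmhard}
Fix $\varepsilon\in(0,1)$. Given an integer $D$ and a strongly connected DFA $\M$ with two modes, it is NP-hard to distinguish $d(\M)\le D$ from $d(\M)>D^{2-\varepsilon}$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a lift of size $O(d(\M)^{2-\varepsilon})$ for all such $\M$.
\end{theorem}
\begin{proof}
Choose an integer $\kappa\ge1$ with $2\kappa>(2-\varepsilon)(\kappa+3)$. Let $H$ be an instance of Lemma \ref{lemcolor} for the exponent $2\kappa$. We may assume that its size $h$ exceeds any given constant, and in particular that $h\ge1440$. Name the vertices and edges of $H$ by elements of $[h]$, and denote the two ends of an edge $e$ by $j_e$ and $j'_e$. By Bertrand's postulate, there are primes with $h^\kappa<p\le2h^\kappa$ and $p<p'<2p$. We first construct a DFA $\M_H$ with five modes.

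i) \emph{The automaton.} For three pairs $z_i=(x_i,y_i)\in\Z_p\times\Z_{p'}$, consider the following conditions:
\begin{itemize}
\item[(A)] $y_1=1$, and $x_2=x_3$ is a vertex;
\item[(B)] $y_2=1$, $x_1$ is an edge $e$, and $x_3=j_e$;
\item[(C)] $y_3=1$, $x_1$ is an edge $e$, and $x_2=j'_e$.
\end{itemize}
They cannot all hold, since $j_e\ne j'_e$. Call $(z_1,z_2,z_3)$ \emph{accepting} if exactly one condition holds, or if (B) and (C) both hold.

The \emph{record} $\bar z$ of $z=(x,y)$ is obtained by replacing $x$ by $0$ if $x\notin[h]$, and $y$ by $0$ if $y\ne1$. The three conditions depend only on the records. The states of $\M_H$ are the tuples $(z_1)$, $(\bar z_1,z_2)$ and $(\bar z_1,\bar z_2,z_3)$, and we put $q_0=((0,0))$. The transitions are as follows.
\begin{itemize}
\item Modes $1,2,3$ act on the last pair by three generators of $\Gamma$: translation by $(1,1)$, multiplication of $x$ by a primitive root, and multiplication of $y$ by a primitive root.
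\item Mode $4$ is allowed at tuples of length one or two. It replaces the last pair by its record and appends $(0,0)$.
\item Mode $5$ is allowed at accepting triples, and it leads to $q_0$.
\end{itemize}
Finally, delete the states from which $q_0$ cannot be reached. The resulting DFA can be built in polynomial time and is synchronized by $\tau=5$. Its return function satisfies $\chi(w)=1$ exactly when $w$ leads from $q_0$ to an accepting triple. By Proposition \ref{propformula}, $d(\M_H)$ is the least size of an orthogonal realization of $\chi$.

ii) \emph{If $H$ is $3$-colorable, then $d(\M_H)\le288h^{\kappa+2}$.} Take a proper coloring $j\mapsto\omega_j$ by cube roots of unity. To a triple, assign the complex number
\begin{align}\label{eqthree}
1_{\rm(A)}\,\omega_{x_2}-1_{\rm(B)}\,\omega_{x_3}-1_{\rm(C)}\,\omega_{x_2},
\end{align}
where each term is present only if its condition holds. If (A) holds together with (B) or (C), the two terms cancel. If (B) and (C) hold, the value is $-\omega_{j_e}-\omega_{j'_e}$, which is the third cube root of unity. So \eqref{eqthree} has modulus $1$ on accepting triples and vanishes on all others.

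Each term of \eqref{eqthree} depends on only one coordinate of each pair, and $\Gamma$ acts on the two coordinates separately. As a function of a word over $\{1,2,3,4\}$ read from $q_0$, each term is therefore the output of a deterministic automaton with at most $3(h+1)^2p'$ states. Here the output is $0$ unless the word leads to a triple. Adding the three terms gives a complex linear representation of size at most $9(h+1)^2p'$.

Replace each complex number by the usual real $2\times2$ matrix. This gives $U,V,G_1,\dots,G_4$ with $s=2$ such that $UG_wV$ is orthogonal or zero according to $\chi(w)$, for all words without mode $5$. Put $G_5=VU$. Then $UG_{u5v}V=(UG_vV)(UG_uV)$, so by \eqref{eqreturn} the same holds for all words. The size is at most $18(h+1)^2p'\le288h^{\kappa+2}$.

iii) \emph{If $d(\M_H)<h^{2\kappa}$, then $H$ has an orthogonal coloring of order less than $h^{2\kappa}$.} Take an orthogonal realization $(U,\G,V)$ of least size $d$. It is bounded by Lemma \ref{lemreal}, and
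$$
s\le d<h^{2\kappa}\le(p-1)(p'-1).
$$
For a word $w$ over $\{1,2,3\}$, let $\gamma_w\in\Gamma$ be its action, viewed as a permutation matrix. Let $\mathcal S$ be the closure of the set of matrices $G_w\oplus\gamma_w$. An idempotent of least rank in $\mathcal S$ has the form $E\oplus I$. By (F3), $K=(E\oplus I)\mathcal S(E\oplus I)$ is a compact group. It maps onto $\Gamma$ and acts on the range of $E$.

Take $T,T'$ from Lemma \ref{lemgroup}. For integers $0\le x<p$ and $0\le y<p'$, let $g(x,y)$ be the first diagonal block of $T^xT'^{\,y}\in K$, so that $g(0,0)=E$. The lemma gives $(g(x,0)-E)(g(0,1)-E)=0$, that is,
\begin{align}\label{eqadd}
g(x,1)=g(x,0)+g(0,1)-g(0,0).
\end{align}
Define
$$
\Psi(z_1,z_2,z_3)=U\,g(z_3)\,G_4\,g(z_2)\,G_4\,g(z_1)\,V.
$$
Each $g(z)$ is a limit of matrices $G_w$ for which $\gamma_w$ is the translation by $z$. Hence $\Psi$ is orthogonal on accepting triples and zero on all others.

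Let $x_1,x_2,x_3\in[h]$, and expand $\Psi((x_1,1),(x_2,1),(x_3,1))$ by applying \eqref{eqadd} in each of the three places. In each of the $27$ resulting triples, every pair has a zero coordinate. Each of (A), (B), (C) requires a specified coordinate of every pair to be nonzero. So at most three terms survive:
\begin{multline}\label{eqsplit}
\Psi((x_1,1),(x_2,1),(x_3,1))\\
=\Psi_A(x_2,x_3)+\Psi_B(x_1,x_3)+\Psi_C(x_1,x_2),
\end{multline}
where
\begin{align*}
\Psi_A(x_2,x_3)&=\Psi((0,1),(x_2,0),(x_3,0)),\\
\Psi_B(x_1,x_3)&=\Psi((x_1,0),(0,1),(x_3,0)),\\
\Psi_C(x_1,x_2)&=\Psi((x_1,0),(x_2,0),(0,1)).
\end{align*}
Each of these three matrices is orthogonal if the corresponding condition holds, and zero otherwise.

For a vertex $j$, put $O_j=\Psi_A(j,j)$, which is orthogonal. Let $e$ be an edge with ends $j=j_e$ and $j'=j'_e$. We evaluate \eqref{eqsplit} at three values of $(x_1,x_2,x_3)$.
\begin{itemize}
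\item At $(e,j,j)$, (A) and (B) hold, so $O_j+\Psi_B(e,j)=0$.
\item At $(e,j',j')$, (A) and (C) hold, so $O_{j'}+\Psi_C(e,j')=0$.
\item At $(e,j',j)$, (B) and (C) hold, so $\Psi_B(e,j)+\Psi_C(e,j')$ is orthogonal.
\end{itemize}
Thus $O_j+O_{j'}$ is orthogonal, and the $O_j$ form an orthogonal coloring of order $s$.

iv) \emph{Reduction to two modes.} Encode mode $i\in[5]$ by the word $1^{i-1}2$. Let $\M$ have the states $(q,i)$, where $q$ is a state of $\M_H$ and $i\in[5]$. Mode $1$ sends $(q,i)$ to $(q,i+1)$ if $i<5$. Mode $2$ sends $(q,i)$ to $(f(q,i),1)$ if $f(q,i)$ is defined. Delete the states from which $(q_0,1)$ cannot be reached. Then $\M$ is synchronized by $11112$. Its return function $\chi'$ agrees with $\chi$ on encoded words and vanishes on all other words.

An orthogonal realization of $\chi'$ gives one of $\chi$ of the same size, by taking the matrices of the five code words. Conversely, a realization of $\chi$ gives one of $\chi'$ of five times the size, namely
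$$
G'_1=\sum_{i<5}e_{i+1}e_i^\top\otimes I,\qquad G'_2=\sum_{i\le5}e_1e_i^\top\otimes G_i,
$$
with $U'=e_1^\top\otimes U$ and $V'=e_1\otimes V$. So $d(\M_H)\le d(\M)\le5d(\M_H)$.

Put $D=h^{\kappa+3}$. If $H$ is $3$-colorable, then $d(\M)\le1440h^{\kappa+2}\le D$ by ii). If $H$ has no orthogonal coloring of order at most $h^{2\kappa}$, then $d(\M)\ge h^{2\kappa}>D^{2-\varepsilon}$ by iii). This proves the first assertion. The second follows by applying it with $\varepsilon/2$, since $D$ may be assumed to exceed any given constant.
\end{proof}

Together, Theorems \ref{thmalg} and \ref{thmhard} show that, if $\mathrm P\neq\mathrm{NP}$, the least exponent $c$ for which lifts of size $O(d(\M)^c)$ can be found in polynomial time is exactly $2$.

\begin{remark}
The minimization step in Theorem \ref{thmalg} is classical \cite{berstel}, and a linear reduction of the same kind underlies Nasu's core matrix of a sofic shift \cite{nasu}. Linear representations with values in $\{0,1\}$ were studied in \cite{kiefer}, where they were shown to define regular languages and to be exponentially more succinct than DFAs. Theorem \ref{thmexist} and Example \ref{exexp} are counterparts of these facts for lifts. The comparison in \eqref{eqquad}, however, is with all real lifts, and by Example \ref{exquad} these can be smaller than every linear representation of $\chi$. This comparison rests on Proposition \ref{propformula}. When all words are allowed, \eqref{eqspec} defines the semigroups of constant spectral radius, for which an invariant walk on a sphere was found in the irreducible case in \cite[Thm.~3]{protasov}.
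\end{remark}

\begin{remark}
The closest finite-matrix problem is to choose signs for the entries of a given matrix so as to minimize its rank, which amounts to computing a square root rank. The symmetric-matrix argument in Theorem \ref{thmalg} is familiar in that setting \cite{fawzi}. The exact signing problem was shown to be strongly NP-hard in \cite{gillis}, for entries in $\{0,1,2,5\}$. That result does not apply to lifts, where the prescribed moduli are $0$ and $1$ and the signs are orthogonal matrices of unrestricted order. For the latter reason, the hardness of positive semidefinite completion at constant ranks \cite{chawin} cannot replace Lemma \ref{lemcolor} either. Forcing operators to commute by means of auxiliary variables, as in that lemma, is an idea used in \cite{ji}. The link between vector solutions and anticommuting matrices goes back to Tsirelson \cite{tsirelson}.
\end{remark}

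\section{Conclusion}\label{sec:conclusion}

We studied the real matrices that can replace the transition matrices of an automaton in the Kronecker lift of a constrained switching system. They exist precisely for constraints whose CJSR is that of a DFA, and their least size is given by orthogonal realizations of return functions. A lift of at most quadratic size is computable in polynomial time, and no smaller exponent is achievable unless $\mathrm{P}=\mathrm{NP}$. The lower bounds concern lifts in the sense of Definition \ref{deflift}. We have not determined how much more can be saved by using several matrices per mode, as in \cite{wang}, or by requiring \eqref{eqlift} only in a fixed dimension $n$.

\begin{thebibliography}{99}

\bibitem{jungers} R. M. Jungers, \emph{The Joint Spectral Radius: Theory and Applications}. Springer, 2009.

\bibitem{dai} X. Dai, ``A Gel'fand-type spectral radius formula and stability of linear constrained switching systems,'' \emph{Linear Algebra Appl.}, vol. 436, 2012.

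\bibitem{philippe} M. Philippe, R. Essick, G. Dullerud, and R. M. Jungers, ``Stability of discrete-time switching systems with constrained switching sequences,'' arXiv:1503.06984.

\bibitem{kozyakin} V. Kozyakin, ``The Berger--Wang formula for the Markovian joint spectral radius,'' \emph{Linear Algebra Appl.}, vol. 448, 2014.

\bibitem{wang} Y. Wang, N. Roohi, G. Dullerud, and M. Viswanathan, ``Stability analysis of switched linear systems defined by regular languages,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{xu} X. Xu and B. A{\c{c}}{\i}kme{\c{s}}e, ``Approximation of the constrained joint spectral radius via algebraic lifting,'' arXiv:1807.03965.

\bibitem{zhang} Y. Zhang and X. Xu, ``Finding matrix sequences with a high asymptotic growth rate for linear constrained switching systems,'' arXiv:2009.12948.

\bibitem{legat} B. Legat, P. A. Parrilo, and R. M. Jungers, ``An entropy-based bound for the computational complexity of a switched system,'' arXiv:1907.00655.

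\bibitem{lind} D. Lind and B. Marcus, \emph{An Introduction to Symbolic Dynamics and Coding}. Cambridge Univ. Press, 1995.

\bibitem{cai} J. Cai and R. Frongillo, ``Computational complexity of problems for deterministic presentations of sofic shifts,'' arXiv:2112.03484.

\bibitem{berger} M. A. Berger and Y. Wang, ``Bounded semigroups of matrices,'' \emph{Linear Algebra Appl.}, vol. 166, 1992.

\bibitem{protasov} V. Yu. Protasov and A. S. Voynov, ``Matrix semigroups with constant spectral radius,'' arXiv:1407.6568.

\bibitem{berstel} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series with Applications}. Cambridge Univ. Press, 2011.

\bibitem{kmoww} S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, and J. Worrell, ``On the complexity of equivalence and minimisation for $\mathbb Q$-weighted automata,'' \emph{Log. Methods Comput. Sci.}, vol. 9, 2013.

\bibitem{rabin} M. O. Rabin, ``Probabilistic automata,'' \emph{Inform. Control}, vol. 6, 1963.

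\bibitem{dinur} I. Dinur and D. Steurer, ``Analytical approach to parallel repetition,'' in \emph{Proc. STOC}, 2014; arXiv:1305.1979.

\bibitem{radon} J. Radon, ``Lineare Scharen orthogonaler Matrizen,'' \emph{Abh. Math. Sem. Univ. Hamburg}, vol. 1, 1922.

\bibitem{feit} W. Feit and J. Tits, ``Projective representations of minimum degree of group extensions,'' \emph{Canad. J. Math.}, vol. 30, 1978.

\bibitem{hofmann} K. H. Hofmann and S. A. Morris, \emph{The Structure of Compact Groups}, 3rd ed. De Gruyter, 2013.

\bibitem{nasu} M. Nasu, ``An invariant for bounded-to-one factor maps between transitive sofic subshifts,'' \emph{Ergodic Theory Dynam. Systems}, vol. 5, 1985.

\bibitem{kiefer} S. Kiefer and C. Widdershoven, ``Image-binary automata,'' arXiv:2109.01049.

\bibitem{fawzi} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, ``Positive semidefinite rank,'' \emph{Math. Program.}, vol. 153, 2015.

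\bibitem{gillis} N. Gillis, S. Saha, S. Sicilia, and A. Vandaele, ``On the complexity of low-rank matrix signing and entrywise power matrix factorization,'' arXiv:2607.04875.

\bibitem{chawin} D. Chawin and I. Haviv, ``New hardness results for low-rank matrix completion,'' arXiv:2506.18440.

\bibitem{ji} Z. Ji, ``Binary constraint system games and locally commutative reductions,'' arXiv:1310.3794.

\bibitem{tsirelson} B. S. Tsirelson, ``Quantum analogues of the Bell inequalities. The case of two spatially separated domains,'' \emph{J. Soviet Math.}, vol. 36, 1987.

\end{thebibliography}

\end{document}
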